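# The Running Time of High Confidence: Heavy-Tailed Covariance Estimation and Regression between Polynomial and Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much time is needed to estimate a covariance matrix from heavy-tailed samples with exponentially small failure probability. Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni gave a polynomial-time estimator with suboptimal error and asked whether time and accuracy must be traded against each other. We give an estimator for every time budget, together with a lower bound against low-degree tests. Under their moment assumption, with $n$ samples in $d$ dimensions and failure probability $2^{-d}$:

- In time $(nd)^{O(D)}$ the covariance can be estimated with spectral error
$$\tilde O\Big(\sqrt{d/n}+\frac{d}{n^{3/4}D^{1/4}}\Big)\|\Sigma\|.$$
In particular, time $\exp(\tilde O(1+d^2/n))$ suffices for the Gaussian rate, up to logarithmic factors.
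- Any estimator that does substantially better solves a testing problem on which all tests of degree $D$ fail. The reduction applies to every estimator, whether or not it uses medians of means.
- Linear regression with unknown covariance attains the optimal loss $O(d/n)$ in time $(nd)^{O(D)}$ once $n\ge\tilde O(d+d^{4/3}/D^{1/3})$.

The results extend to other confidence levels. The main tool is a sum-of-squares concentration inequality for sums over adversarially selected samples.

## 1 Introduction

A few finite moments are enough to estimate a covariance matrix as accurately as if the data were Gaussian. Write the failure probability as $2^{-k}$, and suppose that $\|\Sigma\|\le1$ and $\operatorname{Tr}\Sigma\le r$. Under a fourth-moment assumption there are estimators with spectral error $O(\sqrt{(r+k)/n})$ [AZ24, OR24], following [MZ20]. They are defined by optimization problems with no known efficient solution.

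For the Euclidean mean, the corresponding rate is attainable in polynomial time [Hop20]. For the covariance, Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni [CHKRT20] obtained
$$\tilde O\big(k^{1/4}\sqrt{r/n}+\sqrt{k/n}\big)$$
in polynomial time. They gave evidence that median-of-means algorithms can do no better when $k=r$. They also suggested that high confidence may itself force a tradeoff between computation and error. This leads to a quantitative question.

> *Given the sample size, the dimension and the confidence level, how much time does each level of accuracy cost?*

We answer it up to logarithmic factors when $k\ge r$, and up to a small polynomial factor otherwise. The algorithmic results are unconditional. The lower bound, like that of [CHKRT20], is a theorem about low-degree tests and only evidence about general algorithms.

### 1.1 Results

**Nice distributions.** A mean-zero random vector $X\in\mathbb R^d$ is *$(L,p)$-nice*, where $p\ge8$, if the polynomial
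$$L(\mathbb E\langle X,u\rangle^2)^4-\mathbb E\langle X,u\rangle^8$$
is a sum of squares and $\mathbb E|\langle X,u\rangle|^p\le L(\mathbb E\langle X,u\rangle^2)^{p/2}$ for all $u$. The distributions treated in [CHKRT20] are $(O(1),8)$-nice. Throughout, $L$ and $p$ are known constants, on which $C$, $O(\cdot)$ and $\lesssim$ may depend. We write $\ell=\log(2nd)$, and $\tilde O$ hides powers of $\ell$.

#### 1.1.1 Covariance estimation

As in [CHKRT20], the algorithm is given bounds on the norm and trace of $\Sigma$. We rescale so that $\|\Sigma\|\le1$ and $\operatorname{Tr}\Sigma\le r$, with $r\ge1$. For integers $k,D\ge1$ put
$$\kappa=(1+r/k)^{2/p},\qquad \lambda=\sqrt{\frac{r+k}{n}}+\Big(\frac{\kappa}{D}\Big)^{1/4}\frac{\sqrt{rk}}{n^{3/4}}.\tag{1.1}$$

**Theorem 1.1.** *There is an algorithm with running time $(nd)^{O(D)}$ which, given $n$ independent samples of an $(L,p)$-nice vector, returns $\hat\Sigma$ with*
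$$\|\hat\Sigma-\Sigma\|\le\tilde O(\lambda)$$
*with probability at least $1-2^{-k}$. This remains true if an adversary inspects the samples and replaces $k$ of them.*

When $k\ge r$ we have $\kappa\le2$. For smaller $k$, the factor $\kappa^{1/4}$ is at most $(1+r/k)^{1/16}$, and its exponent tends to zero as $p$ grows. We do not know whether it is needed.

The Gaussian term dominates (1.1) once $D\ge\kappa\min(r,k)^2/n$. At the other end, $D=1$ improves the first term of the bound of [CHKRT20] by the factor $(n/\kappa k)^{1/4}$. For the benchmark case $r=k=d$, omitting logarithms:

| Running time | Error |
|---|---|
| polynomial [CHKRT20] | $d^{3/4}/\sqrt n$ |
| polynomial | $\sqrt{d/n}+d/n^{3/4}$ |
| $\exp(d^4/(n^3\gamma^4))$ | any $\gamma\ge\sqrt{d/n}$ |
| $\exp(d^2/n)$ | $\sqrt{d/n}$ |

Thus the Gaussian rate takes subexponential time as soon as $n\ge d^{1+\Omega(1)}$.

#### 1.1.2 Linear regression

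The regression algorithm of [CHKRT20] assumes identity covariance. Here the covariance is unknown and may have any polynomial condition number.

**Theorem 1.2.** *Let $X$ be $(L,p)$-nice with $n^{-O(1)}I\preceq\Sigma\preceq I$. Let the response be $\langle f^*,X\rangle+\varepsilon$, where $\|f^*\|\le n^{O(1)}$ and $\varepsilon$ is independent of $X$, with mean zero and variance at most one. Take $r=d$ in the definition of $\kappa$. If*
$$n\ge\tilde O\big(d+k+(\kappa d^2k^2/D)^{1/3}\big),$$
*then in time $(nd)^{O(D)}$ one can find $\hat f$ with $\|\Sigma^{1/2}(\hat f-f^*)\|^2\le O((d+k)/n)$, with probability at least $1-2^{-k}$.*

#### 1.1.3 Roadblock to faster algorithms

**Theorem 1.3** (Informal; see Theorem 6.2). *Suppose that*
$$\sqrt{d/n}\le\gamma\le\tfrac14\qquad\text{and}\qquad\gamma\ll\frac{\sqrt{dk}}{n^{3/4}D^{1/4}\sqrt{\log n}}.$$
*Any estimator for nice distributions with error $\gamma/3$ and failure probability $2^{-k}$ solves a testing problem on which every test of degree $D$ fails. The estimator need only work on uncorrupted samples.*

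Degree $D$ is the customary proxy for time $\exp(\tilde\Theta(D))$ [KWB19]. On that reading, the second term of (1.1) is optimal at every running time, apart from $\kappa$ and logarithms.

### 1.2 Techniques

**Sparse sums.** The empirical covariance is accurate once no $k$ samples contribute more than about $n\lambda$ in any direction. We therefore study the maximum of $\sum_iw_i\langle X_i,u\rangle^2$ over unit vectors $u$ and Boolean vectors $w$ with at most $k$ ones. If a sum-of-squares (SoS) relaxation of this problem has small value on typical samples, its solutions identify the atypical ones.

**Concentration for selected samples.** Represent the contribution of sample $j$ as $\psi^\top K_j\psi$, where $\psi$ is a unit vector of $(nd)^{O(D)}$ polynomials and the matrices $K_j$ are independent. The norms $\|K_j\|$ are too large for the SoS Bernstein inequality of [CHKRT20]. We instead cap the singular values of $K_j$. The resulting inequality is asymmetric. It needs $K_j\psi$ to be small only for a *fresh* sample, and $K_j^\top\psi$ to be small only for the *selected* samples.

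**Choosing the representation.** Put $M=\sum_iw_iX_iX_i^\top$. After Cauchy–Schwarz and decoupling, sample $j$ contributes $\langle X_j,u\rangle\langle X_j,Mu\rangle$, with $M$ built from other samples. We represent each factor by a nonsymmetric matrix averaged over $D$ tensor factors. If the sparse sum has value $\Lambda$, the inequality gives, in the simplest case and up to logarithms,
$$\Lambda^4\lesssim n(d+k)\Lambda^2+k^2d^2n/D.$$
This is (1.1). Heavy tails require three further decompositions: by sample norm, by the spectrum of the fourth-moment matrix, and by the size of pairwise inner products.

**High confidence.** We prove the SoS bound only with probability $9/10$. By an inequality of Talagrand, with probability $1-O(2^{-k})$ the observed sample can be assembled from two such good samples and $k$ further points. We treat those points as outliers.

### 1.3 Related work

**Sparse singular values.** The closest work is that of Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25]. For Gaussian and subgaussian data they obtain a bound of the form (1.1) at constant degree, with an arbitrarily small polynomial loss. They ask for the three-way tradeoff that includes running time. Guruswami, Hsieh and Raghavendra [GHR24] certify constant distortion of a random subspace in time $\exp(\tilde O(d^2/n))$, which corresponds to $k=\Theta(n)$. Ding, Kunisky, Wein and Bandeira [DKWB21] determine a related tradeoff for restricted isometry. These papers concern light-tailed matrices.

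**High-degree SoS.** Averaging over tensor factors comes from work on refutation and tensor PCA [RRS17, BGL17, WEM19, Has20]. Passing to $\|Mu\|^2$ is the usual Cauchy–Schwarz step for odd-order tensors. Controlling a matrix variance through an SoS certificate is the idea behind the SoS Bernstein inequality of [CHKRT20].

**Robust estimation and regression.** Our removal procedure is a version of the filter [DKKLMS17]. SoS moment estimation with polynomially many samples appears in [KSS18]. Regression with known covariance is treated in [Dep20]. Section 5 uses recursive preconditioning as in [KLSU19] and robust gradient descent as in [PSBR20].

**Lower bounds.** Our testing problem is a version of the planted sparse vector problem, analysed for low-degree tests in [MW21, DHPT25]. We need the sharp dependence on the degree, and a reduction that involves no adversary.

## 2 Preliminaries

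The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We assume that $n$ exceeds a large constant.

### 2.1 SoS basics

Our axioms are polynomial equations. An inequality $f\ge0$ abbreviates $f=s^2$, and a matrix inequality $M\succeq0$ abbreviates $M=R^\top R$, with new variables $s$ and $R$.

A *pseudoexpectation* $\tilde{\mathbb E}$ of degree $\Delta$ is a linear functional on polynomials of degree at most $\Delta$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the axioms. For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares modulo the axioms. Inequalities of the form $0\preceq f\preceq g$ can be multiplied together. Both $\tilde{\mathbb E}$ and $\tilde{\mathbb E}\,\mathbb E$ satisfy Cauchy–Schwarz.

Degree $30D$ suffices for every argument below. We follow the usual convention that a semidefinite program can be solved exactly in time polynomial in its size. All our variables are bounded by the axioms.

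### 2.2 Nice distributions

Niceness is preserved by linear maps. With our normalization,
$$\mathbb E\langle X,u\rangle^8\preceq L\|u\|^8,\qquad\mathbb E\|X\|^8\le Lr^4.\tag{2.1}$$
The second bound is Minkowski's inequality in $L^4$, applied to the squared coordinates.

### 2.3 Concentration

**Fact 2.1.** *Let $T_j$ be independent $N\times N$ matrices with $0\preceq T_j\preceq\theta I$. With probability at least $1-\alpha$,*
$$\sum_jT_j\preceq2\sum_j\mathbb ET_j+\theta\log(N/\alpha)I.$$

Indeed, $\log\mathbb Ee^{T_j/\theta}\preceq2\mathbb ET_j/\theta$. Lieb's theorem, in the form of [Tro12, Corollary 3.3], then gives $\mathbb E\operatorname{Tr}\exp(\sum_j(T_j-2\mathbb ET_j)/\theta)\le N$. Now apply Markov's inequality.

**Fact 2.2** ([Tal95, Theorem 3.1.1]). *Let $\mathcal G$ be an event in a product probability space $\Omega^n$. With probability at least $1-2^{-k}/\mathbb P(\mathcal G)^2$, a random $x\in\Omega^n$ admits $x',x''\in\mathcal G$ such that $x_i\in\{x_i',x_i''\}$ for all but at most $k$ indices.*

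**Fact 2.3** ([Bou02]). *Let $\mathcal F$ be a separable class of functions with values in $[0,T]$ and variances at most $\sigma^2$. For i.i.d. $X_i$, let $Z=\sup_{f\in\mathcal F}|\sum_{i\le n}(f(X_i)-\mathbb Ef)|$. With probability at least $1-e^{-k}$, we have $Z\lesssim\mathbb EZ+\sigma\sqrt{nk}+Tk$.*

## 3 High-Degree SoS for Sparse Sums

**Setup and truncation.** In this section $\lambda\le1$, $D\le k$, and $k=2^q-1$ for an integer $q$. Put $\Lambda_0=n\lambda$, and let $t_{\max}$ be the largest power of two with $t_{\max}^3\lambda\le1$. For $1\le t\le t_{\max}$, equation (1.1) gives
$$n(r+k)\le\Lambda_0^2,\quad\frac{\kappa k^2r^2n}{D}\le\Lambda_0^4,\quad\kappa k\le r+k\le\Lambda_0,\quad tr\le\Lambda_0,\quad t^3\Lambda_0\le n.\tag{3.1}$$
Call $(m,\Lambda)$ *admissible* if $m\in\{1,2,4,\dots,2^{q-1}\}$ and $\Lambda=2^j\Lambda_0\le2n^2$ for an integer $j\ge0$.

**Definition 3.1.** For $x_1,\dots,x_n\in\mathbb R^d$, the system $\mathcal A(m,\Lambda)$ in variables $w,u,R$ is
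$$w_i^2=w_i,\qquad\sum_iw_i=m,\qquad\|u\|^2=1,$$
$$w_i\langle x_i,u\rangle^2\le\frac{\Lambda}{m}w_i,\qquad\sum_iw_ix_ix_i^\top+R^\top R=\Lambda I.$$

The axioms bound the sparse sum by $\Lambda$. Our main lemma says that good samples contribute much less.

**Lemma 3.2.** *There is a set $\mathcal G$ of samples $(X_1,\dots,X_n)$, of probability at least $9/10$, with the following property. Let $x_1,\dots,x_n$ be arbitrary vectors, and let $J$ be any set of indices on which $x_i=X_i$ and $\|X_i\|^2\le t_{\max}r$. For every admissible $(m,\Lambda)$ and every pseudoexpectation of degree $30D$ satisfying $\mathcal A(m,\Lambda)$,*
$$\tilde{\mathbb E}\sum_{i\in J}w_i\langle x_i,u\rangle^2\lesssim\ell^{3/2}(\Lambda_0/\Lambda)^{1/8}\Lambda.$$

The proof rests on the following inequality, which does not involve the norms of the random matrices.

**Theorem 3.3** (SoS Bernstein for selected terms). *Let $K_j$ be independent, square-integrable $N\times N$ random matrices, and fix $m,W,\alpha>0$. With probability at least $1-\alpha$ the following holds, simultaneously for all polynomial vectors $\psi$, polynomials $v_j$, and pseudoexpectations of degree at least $2\max_j\deg(v_j\psi)$. If $\tilde{\mathbb E}$ satisfies $v_j^2=v_j$, $\sum_jv_j\le m$ and $\|\psi\|^2=1$, and if*
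$$\tilde{\mathbb E}\sum_jv_j\|K_j^\top\psi\|^2\le W,$$
*then*
$$\Big(\tilde{\mathbb E}\sum_jv_j\,\psi^\top K_j\psi\Big)^2\le4mV+2W\log(N/\alpha),\quad\text{where } V=\tilde{\mathbb E}\,\psi^\top\Big(\sum_j\mathbb EK_j^\top K_j\Big)\psi.$$

The next lemma is the only place where the moment bound must be a sum of squares.

**Lemma 3.4.** *Let $Y=X\mathbf 1_E$ for an event $E$. Let $P$ be a matrix with $d$ columns whose entries are polynomials of degree at most two, and put $\phi(P)=\mathbb E_Y\langle Y,u\rangle^2\|PY\|^2$. If $\tilde{\mathbb E}$ has degree at least $16$ and satisfies $\|u\|^2=1$, then*
$$\tilde{\mathbb E}\,\phi(P)^2\le L\,\mathbb P(E)\,(\tilde{\mathbb E}\|P\|_F^8)^{1/2}.$$

### 3.1 Proof of Lemma 3.2

Fix an admissible pair and put $\eta=\sqrt{\Lambda_0/\Lambda}$. If $m<1/\eta$, the sum is at most $mt_{\max}r\le\eta\Lambda$, and we are done. Otherwise let $D'=\min(D,\lfloor\eta m\rfloor)\ge1$. Then
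$$D'/m\le\eta,\qquad m/D'\le2k/(D\eta).\tag{3.2}$$

**Step 1: norm levels.** For $t=1,2,4,\dots,t_{\max}$, a vector $x$ has *level* $t$ if $tr/2<\|x\|^2\le tr$. For $t=1$ we omit the lower bound. There are $O(\ell)$ levels, so it suffices to bound the contribution of each by $O(\ell^{1/2}\eta^{1/4}\Lambda)$.

Fix $t$. Let $Y$ equal $X$ if $X$ has level $t$ and $0$ otherwise, and define $Y_i$ from $X_i$ in the same way. By (2.1), level $t$ has probability $O(t^{-4})$. Set
$$\rho=tr,\qquad\tau^2=\kappa n/t^2,\qquad\text{so that}\qquad\rho/\tau^2\le\sqrt{r/n}\,/\kappa.$$
For a real number $g$, write $g^\flat=g\mathbf 1\{|g|\le\tau\}$ and $g^\sharp=g-g^\flat$. For fixed $x$ with $\|x\|^2\le\rho$, the inequalities of Hölder and Markov give
$$\big\|\mathbb E\langle Y,x\rangle^2YY^\top\big\|\lesssim\rho/t^2\le\rho\tau^2/n,\tag{3.3}$$
$$\big\|\mathbb E(\langle Y,x\rangle^\sharp)^2YY^\top\big\|\lesssim\rho^3/\tau^4\le\rho r/n,\tag{3.4}$$
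$$\mathbb E(\langle Y,x\rangle^\sharp)^2\lesssim\rho(\rho/\tau^2)^{p/2-1}\le\rho\,\frac rn\,\kappa^{1-p/2}\le\rho\kappa k/n.\tag{3.5}$$
The first two use eighth moments. The third uses $p$-th moments and $\kappa^{p/2}\ge r/k$.

**Step 2: the good event.** Regard $Z_i=Y_iY_i^\top$ as a vector in $\mathbb R^{d^2}$. Let $Z_i\otimes Z_i$ be the associated rank-one operator, and let $\mathcal C=\mathbb EZ_i\otimes Z_i$. We require, for every level and every $j$:

- (a) $\sum_iZ_i\otimes Z_i\preceq2n\mathcal C+\mu I$, where $\mu=C\rho^2\ell$;
- (b) $\big\|\sum_{i\ne j}(\langle Y_i,Y_j\rangle^\flat)^2Y_iY_i^\top\big\|\lesssim\rho\tau^2\ell$;
- (c) $\sum_{i\ne j}(\langle Y_i,Y_j\rangle^\sharp)^2\lesssim\rho\kappa k+r\sqrt n\,\ell$.

These hold together with probability at least $0.95$. Condition (a) is Fact 2.1. Condition (b) follows from Fact 2.1 and (3.3), conditionally on $Y_j$.

For (c), note that $\mathbb E\langle X_i,X_j\rangle^8\le L^2r^4$ when $i\ne j$. Hence, with probability $0.99$, all these squared inner products are at most $Cr\sqrt n$. Apply the scalar case of Fact 2.1 to the terms capped at this value, using (3.5). One more requirement is added in Step 4.

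Now fix $J$ and $\tilde{\mathbb E}$. Put $v_i=w_i$ if $i\in J$ and $X_i$ has level $t$, and $v_i=0$ otherwise. For $S\subseteq[n]$, let $M_S=\sum_{i\in S}v_iZ_i$. The axioms give $y^\top M_Sy\preceq\Lambda\|y\|^2$ for polynomial vectors $y$.

Given polynomials $c_i$, take $y=\sum_{i\in S}v_ic_iY_i$ and expand $\sum_{i\in S}v_i(\Lambda c_i-\langle Y_i,y\rangle)^2\succeq0$. This yields
$$\Big\|\sum_{i\in S}v_ic_iY_i\Big\|^2\preceq\Lambda\sum_{i\in S}v_ic_i^2.\quad\text{In particular,}\quad\|M_Su\|^2\preceq\Lambda^2.\tag{3.6}$$

Identify $[n]$ with distinct nonzero vectors in a binary vector space of size at most $2n$. For a uniformly random linear functional, let $S$ be the set where it equals $1$. For $i\ne j$, the event that $i\in S$ and $j\notin S$ has probability $1/4$. Therefore
$$\big(\tilde{\mathbb E}\,u^\top M_{[n]}u\big)^2\le\tilde{\mathbb E}\|M_{[n]}u\|^2\le\rho\Lambda+4\max_S\tilde{\mathbb E}\langle M_Su,M_{S^c}u\rangle,\tag{3.7}$$
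where the maximum is over at most $2n$ fixed sets. Fix one of them.

**Step 3: removing the population part.** Put
$$H_i=2n\mathcal C(2n\mathcal C+\mu I)^{-1}Z_i,\qquad F_i=Z_i-H_i=\mu(2n\mathcal C+\mu I)^{-1}Z_i.$$
These are symmetric matrices depending only on $Y_i$. By (a),
$$\sum_iH_i\otimes H_i\preceq2n\mathcal C,\qquad\sum_iF_i\otimes F_i\preceq\mu I.\tag{3.8}$$
Let $F=\sum_{i\in S}v_iF_i$, $y=Fu$ and $h=\sum_{i\in S}v_iH_iu$, so that $M_Su=y+h$. Then $\|F\|_F^2\preceq\mu m$, and
$$\|h\|^4=\Big(\sum_{i\in S}v_i\,h^\top H_iu\Big)^2\preceq m\sum_{i\in S}(h^\top H_iu)^2\preceq2mn\,\phi(h^\top).$$
Squaring and applying Lemma 3.4 gives $\tilde{\mathbb E}\|h\|^8\lesssim(mn)^2(\tilde{\mathbb E}\|h\|^8)^{1/2}$. Together with $mn\le\Lambda_0^2$ and (3.6), this shows
$$\tilde{\mathbb E}\|h\|^8\lesssim\Lambda_0^8,\qquad\tilde{\mathbb E}\|y\|^8\lesssim\Lambda^8.\tag{3.9}$$
Consequently
$$\tilde{\mathbb E}\langle M_Su,M_{S^c}u\rangle\le C\Lambda_0\Lambda+\tilde{\mathbb E}\sum_{j\notin S}v_j\langle Y_j,u\rangle\langle Y_j,y\rangle.\tag{3.10}$$

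**Step 4: the matrices.** Put $z_i=v_i\langle Y_i,u\rangle$ and form the polynomial vector
$$\xi=\tfrac12\Big(1,\ u,\ \frac v{\sqrt m},\ \frac z{\sqrt\Lambda},\ \frac{w-v}{\sqrt m},\ \frac{((w_i-v_i)\langle x_i,u\rangle)_i}{\sqrt\Lambda},\ \frac{Ru}{\sqrt\Lambda}\Big).$$
It has $1+2d+4n$ coordinates, and the axioms give $\|\xi\|^2=1$. The last three blocks serve only to normalize it. Let $e_0$ be the first coordinate vector.

For $x\in\mathbb R^d$ and $i\in S$, write
$$g_i=\langle Y_i,x\rangle,\qquad c_i=g_i^\flat Y_i-H_ix.$$
Define two matrices, each vanishing on all coordinates not mentioned.

- $A(x)$ sends a vector $u'$ in the second block to $4\langle x,u'\rangle e_0$.
- For $i\in S$, $B(x)$ sends the $i$-th basis vector of the third block to $4\sqrt m\,c_i$, placed in the second block. It sends the $i$-th basis vector of the fourth block to $4\sqrt\Lambda\,g_i^\sharp e_0$.

With $s=\sum_{i\in S}v_ig_i^\sharp Y_i$ we have $\sum_{i\in S}v_ic_i=Fx-s$. Direct computation gives
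$$\xi^\top A\xi=\langle x,u\rangle,\qquad\|A\xi\|^2=4\langle x,u\rangle^2,\qquad\|A^\top\xi\|^2=4\|x\|^2,$$
$$\xi^\top B\xi=\langle x,y\rangle,\qquad\|B^\top\xi\|^2=4m\sum_{i\in S}\langle c_i,u\rangle^2+4\Lambda\sum_{i\in S}(g_i^\sharp)^2.$$
Using (3.6), we also have
$$\|B\xi\|^2=4\|Fx-s\|^2+4\langle s,u\rangle^2\preceq8\|Fx\|^2+12\Lambda\sum_{i\in S}v_i(g_i^\sharp)^2.\tag{3.11}$$

For a matrix $G$, let $\Gamma(G)$ be the average of the $D'$ operators $I\otimes\cdots\otimes G\otimes\cdots\otimes I$ on $D'$ tensor factors. Modulo $\|\xi\|^2=1$,
$$\langle\xi^{\otimes D'},\Gamma(G)\xi^{\otimes D'}\rangle=\xi^\top G\xi,\qquad\|\Gamma(G)\xi^{\otimes D'}\|^2=\Big(1-\frac1{D'}\Big)(\xi^\top G\xi)^2+\frac{\|G\xi\|^2}{D'}.\tag{3.12}$$
Set
$$\psi=\xi^{\otimes2D'},\qquad K_j=\Gamma(A(Y_j))\otimes\Gamma(B(Y_j))\quad(j\notin S).$$
Then $\psi^\top K_j\psi=\langle Y_j,u\rangle\langle Y_j,y\rangle$, which is the summand in (3.10).

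The matrices $K_j$ do not depend on $J$, on the $x_i$, or on $\tilde{\mathbb E}$. Given $(Y_i)_{i\in S}$, they are independent and bounded. Apply Theorem 3.3 conditionally, with $\alpha=(nd)^{-10}$ and
$$W=C\Big(\frac\Lambda m+\frac\rho{D'}\Big)\Big(\Lambda^3+\frac{m\beta}{D'}\Big),\qquad\beta=C\ell\big(k\rho\tau^2+\Lambda\rho\kappa k+\Lambda r\sqrt n\big).$$
Let $\mathcal G$ be the event that (a)–(c) and the conclusion of Theorem 3.3 hold for all $O(n\ell^3)$ choices of $(m,\Lambda,t,S)$. Its probability is at least $9/10$.

**Step 5: the selected samples.** Take $x=Y_j$ with $j\notin S$. By (3.8) and (3.3),
$$\sum_{i\in S}(u^\top H_iY_j)^2\preceq C\rho\tau^2.$$
Together with (b) and (c), this gives $\|B(Y_j)^\top\xi\|^2\preceq\beta$. Hence, by (3.12) and the axioms,
$$\begin{aligned}\sum_{j\notin S}v_j\|K_j^\top\psi\|^2&\preceq\sum_{j\notin S}v_j\Big(\langle Y_j,u\rangle^2+\frac{4\rho}{D'}\Big)\Big(\langle Y_j,y\rangle^2+\frac\beta{D'}\Big)\\&\preceq\Big(\frac\Lambda m+\frac{4\rho}{D'}\Big)\Big(\Lambda\|y\|^2+\frac{m\beta}{D'}\Big).\end{aligned}$$
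By (3.9), the pseudoexpectation of this is at most $W$, as Theorem 3.3 requires.

To estimate $W$, use $k\rho\tau^2=\kappa krn/t$ and (3.1). They give $\Lambda\beta\lesssim\ell\Lambda^2\Lambda_0^2$ and
$$\frac{\rho k\beta}{D}\lesssim\ell\Big(\frac{\kappa k^2r^2n}{D}+\frac{\Lambda t^2\kappa k^2r^2}{D}+\frac{\Lambda\rho\,kr\sqrt n}{D}\Big)\lesssim\ell\Lambda\Lambda_0^3.$$
By (3.2) and $\Lambda_0=\eta^2\Lambda$,
$$D'W\lesssim\frac{D'}m\Lambda^4+\rho\Lambda^3+\Lambda\beta+\frac{m}{D'}\rho\beta\lesssim\ell\eta\Lambda^4.\tag{3.13}$$

**Step 6: a fresh sample.** By (3.12),
$$\|K_j\psi\|^2\preceq4\langle Y_j,u\rangle^2\big(\langle Y_j,y\rangle^2+\|B(Y_j)\xi\|^2/D'\big).$$
Replace $Y_j$ by an independent copy $Y$ and average over it. By (3.11) and (3.4),
$$V\lesssim n\,\tilde{\mathbb E}\phi(y^\top)+\frac n{D'}\tilde{\mathbb E}\phi(F)+\frac{\Lambda m\rho r}{D'}.$$
Lemma 3.4 gives $\tilde{\mathbb E}\phi(y^\top)\lesssim\Lambda^2$ and $\tilde{\mathbb E}\phi(F)\lesssim\mu m/t^2\lesssim\ell r^2m$. Using (3.1) and (3.2) again,
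$$mV\lesssim kn\Lambda^2+\frac{k^2r^2}{D\eta}(\ell n+t\Lambda)\lesssim\Lambda_0^2\Lambda^2+\frac{\ell\Lambda_0^4+\Lambda\Lambda_0^3}{\eta}\lesssim\ell\eta\Lambda^4.\tag{3.14}$$

Here $\log(N/\alpha)\lesssim D'\ell$. Theorem 3.3, (3.13) and (3.14) therefore bound the last term of (3.10) by $O(\ell\eta^{1/2}\Lambda^2)$. By (3.7), the level contributes $O(\ell^{1/2}\eta^{1/4}\Lambda)$. ∎

### 3.2 Proofs of Theorem 3.3 and Lemma 3.4

*Proof of Theorem 3.3.* Put $\theta=W/m$. Let $\Pi_j$ project onto the eigenvectors of $K_j^\top K_j$ with eigenvalue above $\theta$, and set
$$T_j=K_j^\top K_j(I-\Pi_j)+\theta\Pi_j.$$
Then $0\preceq T_j\preceq\theta I$ and $T_j\preceq K_j^\top K_j$. Assume the conclusion of Fact 2.1 for these matrices. Define
$$a_j=v_j\big(\psi,\ \theta^{-1/2}K_j^\top\psi\big),\qquad b_j=\big(K_j(I-\Pi_j)\psi,\ \theta^{1/2}\Pi_j\psi\big).$$
We have $\langle a_j,b_j\rangle=v_j\psi^\top K_j\psi$ and $\tilde{\mathbb E}\sum_j\|a_j\|^2\le m+W/\theta=2m$. Moreover,
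$$\tilde{\mathbb E}\sum_j\|b_j\|^2=\tilde{\mathbb E}\,\psi^\top\Big(\sum_jT_j\Big)\psi\le2V+\theta\log(N/\alpha).$$
Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 3.4.* Cauchy–Schwarz gives
$$\phi(P)^2\preceq\mathbb P(E)\,\mathbb E\langle X,u\rangle^4\|PX\|^4.$$
By a second application and (2.1), it suffices to show that $\mathbb E\|PX\|^8\preceq L\|P\|_F^8$. For a standard Gaussian vector $g$,
$$105\,\mathbb E\|PX\|^8=\mathbb E_g\mathbb E_X\langle X,P^\top g\rangle^8\preceq L\,\mathbb E_g\|P^\top g\|^8.$$
Wick's formula writes the last expectation as a sum of $105$ contractions of eight copies of $P$. In each, the row pairing and the column pairing form a union of even cycles. Two-colouring the cycles writes the contraction as $\langle P^{\otimes4},\sigma P^{\otimes4}\rangle$ for a permutation $\sigma$ of coordinates. This equals $\|P\|_F^8-\frac12\|P^{\otimes4}-\sigma P^{\otimes4}\|^2$. ∎

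## 4 Covariance Estimation

We first reduce to the setup of Section 3. If $r+k>n$, output $0$. Otherwise, raise $k$ to the smallest number of the form $2^q-1$ that is at least $k+2$, and replace $D$ by $\min(D,k)$. This increases $\lambda$ by at most a constant factor, because at $D=k$ the second term of (1.1) is $\sqrt{r/n}\,(\kappa k/n)^{1/4}$.

Let $\Lambda_*$ be the smallest number $2^j\Lambda_0$ that is at least $C_1\ell^{20}\Lambda_0$, for a large constant $C_1$. If $\Lambda_*>n$, again output $0$, which is then accurate enough.

**Algorithm.**

1. Let $x_1,\dots,x_n$ be the input, with every vector of squared norm above $t_{\max}r$ replaced by $0$. Give each index a *charge* of $0$.
2. For $\Lambda=2^q\Lambda_*,\,2^{q-1}\Lambda_*,\dots,\Lambda_*$, repeat the following for as long as possible.
   - Find $m\in\{1,2,4,\dots,2^{q-1}\}$ and a pseudoexpectation of degree $30D$ satisfying $\mathcal A(m,\Lambda)$, whose *scores* $s_i=\tilde{\mathbb E}\,w_i\langle x_i,u\rangle^2$ sum to at least $\Lambda/(2q)$.
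   - Add $s_i/\max_js_j$ to the charge of each index $i$. Set $x_i=0$ whenever that charge is at least $1$.
3. Output $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$.

Each repetition erases a nonzero vector, so the running time is $(nd)^{O(D)}$. Let $\bar X_i=X_i\mathbf 1\{\|X_i\|^2\le t_{\max}r\}$ be the truncated uncorrupted samples. The analysis has two parts.

**Lemma 4.1.** *On termination, $\|\sum_{i\in S}x_ix_i^\top\|\le\Lambda_*/2$ for every set $S$ of size at most $k$.*

**Lemma 4.2.** *With probability at least $1-2\cdot2^{-k}$, on termination $x_i=\bar X_i$ for all but $6k$ indices.*

*Proof of Theorem 1.1.* Put $T=\Lambda_*/k$. For a unit vector $u$, let $f_u(x)=\min(\langle x,u\rangle^2,T)$.

By Lemma 4.1, fewer than $k$ of the final values $\langle x_i,u\rangle^2$ exceed $T$, and their sum is at most $\Lambda_*$. By Lemma 4.2, replacing $x_i$ by $\bar X_i$ changes $\sum_if_u(x_i)$ by at most $6kT$. Thus
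$$\Big|n\,u^\top\hat\Sigma u-\sum_if_u(\bar X_i)\Big|\le7\Lambda_*.$$

By (2.1), $\|\mathbb E\|X\|^2XX^\top\|\lesssim r$. Let $\sigma_i$ be independent random signs. Symmetrization, the contraction principle and the matrix Bernstein inequality [Tro12] give
$$\mathbb E\sup_u\Big|\sum_i\big(f_u(\bar X_i)-\mathbb Ef_u(\bar X)\big)\Big|\lesssim\mathbb E\Big\|\sum_i\sigma_i\bar X_i\bar X_i^\top\Big\|\lesssim\sqrt{nr\ell}+t_{\max}r\ell\lesssim\ell\Lambda_0.$$
The functions $f_u$ have variance $O(1)$. By Fact 2.3, the supremum is therefore $O(\Lambda_*)$ with probability at least $1-e^{-k}$.

Finally, Hölder's inequality and (2.1) bound the bias:
$$0\le u^\top\Sigma u-\mathbb Ef_u(\bar X)\lesssim t_{\max}^{-3}+1/T\lesssim\lambda.$$
Hence $\|\hat\Sigma-\Sigma\|\lesssim\Lambda_*/n\lesssim\ell^{20}\lambda$. The failure probability is at most $3\cdot2^{-k}$, which suffices because $k$ was raised by at least two. ∎

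*Proof of Lemma 4.1.* We show that when the loop for $\Lambda$ begins, every sum over $k$ indices has norm at most $\Lambda$. Initially this holds because $kt_{\max}r\le2^q\Lambda_*$. Erasing vectors preserves it.

Suppose some such sum has norm above $\Lambda/2$, attained at a unit vector $u$. Sort the numbers $\langle x_i,u\rangle^2$ as $a_1\ge a_2\ge\cdots$. The first $k$ ranks split into $q$ blocks $\{m,\dots,2m-1\}$, and one block has sum at least $\Lambda/(2q)$. Its entries are at most $a_m\le\Lambda/m$.

The indicator of this block, together with $u$, extends to a real solution of $\mathcal A(m,\Lambda)$. So the loop continues. It therefore ends only when all these norms are at most $\Lambda/2$. ∎

*Proof of Lemma 4.2.* Apply Fact 2.2 to the set $\mathcal G$ of Lemma 3.2. With the stated probability there are $X',X''\in\mathcal G$ such that $X_i\in\{X_i',X_i''\}$ for all but $k$ indices. Call an index *bad* if it is one of these exceptions or was corrupted, and *good* otherwise. At most $2k$ indices are bad.

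In any repetition, a good index with nonzero $x_i$ has $x_i=X_i'$ or $x_i=X_i''$. Two applications of Lemma 3.2 bound the total score of the good indices by
$$C\ell^{3/2}(\Lambda_0/\Lambda_*)^{1/8}\Lambda\le\Lambda/(4q),$$
provided $C_1$ is large. So the good indices together never receive more charge than the bad ones.

An erased vector has score zero, so every charge stays below $2$. The bad indices therefore hold total charge at most $4k$, and at most $4k$ good indices are erased. ∎

**Remark 4.3.** On an uncorrupted sample in $\mathcal G$, Step 2 erases nothing. Its semidefinite programs then certify the bound of Lemma 4.1 for the truncated sample. For Gaussian vectors $p$ may be any constant. This gives sparse singular value certificates at every running time, in the direction asked about in [DHPT25].

## 5 Regression

We use the polynomial-time mean estimator of [Hop20]. From $n'\ge Ck'$ samples with covariance $\Sigma'$, it has error $O(\sqrt{(\operatorname{Tr}\Sigma'+k'\|\Sigma'\|)/n'})$ with probability at least $1-2^{-k'}$.

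*Proof of Theorem 1.2.* We first precondition and then run gradient descent.

**Preconditioning.** Split half of the sample into $O(\ell)$ batches. We maintain an invertible matrix $Q$, initially $I$, with $\Sigma_Q=Q\Sigma Q^\top\preceq I$.

On a fresh batch, apply Theorem 1.1 to $QX$ with confidence parameter $k+O(\ell)$. By the assumption on $n$, it returns $\hat\Sigma$ with $\|\hat\Sigma-\Sigma_Q\|\le0.01$. Replace $Q$ by $(\hat\Sigma+0.01I)^{-1/2}Q$.

If $\sigma$ was the least eigenvalue of $\Sigma_Q$, then
$$\Sigma_Q\preceq\hat\Sigma+0.01I\preceq(1+0.02/\sigma)\Sigma_Q.$$
So the invariant is kept, and $1/\sigma$ becomes at most $1+0.02/\sigma$. After $O(\ell)$ rounds, $0.95I\preceq\Sigma_Q\preceq I$, except with probability $2^{-k-1}$.

**Descent.** Write $X'=QX$ and $f^*=Q^\top\theta^*$. For a fixed $\theta$, let $e=\|\theta-\theta^*\|$. The observable vector
$$X'\big(\langle\theta^*-\theta,X'\rangle+\varepsilon\big)$$
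has mean $\Sigma_Q(\theta^*-\theta)$ and covariance at most $C(e^2+1)I$.

Start at $\theta=0$, and repeatedly add to $\theta$ an estimate of this mean from a fresh batch. For the $j$-th step from the end, use $\lfloor n/(8j^2)\rfloor$ samples and failure probability $2^{-k-j-1}$. Since $j=O(\ell)$, that step replaces $e$ by at most
$$0.05e+C(e+1)\,j\sqrt{\frac{d+k+j}n}\le\frac e2+Cj\sqrt{\frac{d+k+j}n}.$$
Initially $e\le n^{O(1)}$. After $O(\ell)$ steps, summing the geometric series gives $e\lesssim\sqrt{(d+k)/n}$. The output $\hat f=Q^\top\theta$ has loss at most $e^2$. ∎

## 6 Roadblock to Faster Algorithms: Single-Spike Sparse Mixtures

The testing problem of [CHKRT20] reveals a partition of the samples into blocks, which ties it to the median of means. The following problem has no blocks.

**Definition 6.1.** Let $0<\epsilon,\gamma\le1/4$. Given $n$ vectors in $\mathbb R^d$, the task is to distinguish two cases.

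- NULL: the vectors are independent $\mathcal N(0,I)$.
- PLANTED: draw $v$ uniformly from $\{\pm1/\sqrt d\}^d$. Independently for each sample, let $\theta=\gamma/\epsilon$ with probability $\epsilon$, and $\theta=-\gamma/(1-\epsilon)$ otherwise. Draw the sample from $\mathcal N(0,I+\theta vv^\top)$.

**Theorem 6.2.** *Fix $p\ge8$ and a sufficiently large $L=L(p)$. Let $20\le k\le n$, $\epsilon=k/(40pn\log n)$ and $\sqrt{d/n}\le\gamma\le1/4$.*

1. *Suppose an estimator has error at most $\gamma/3$, with probability $1-2^{-k}$, on every $(L,p)$-nice distribution with $\frac23I\preceq\Sigma\preceq I$. Then one call to it distinguishes the two cases with probability at least $9/10$.*
2. *Suppose $0<\zeta\le1/11$ and $D\le\zeta^2d^2\epsilon^2/(n\gamma^4)$. Then every polynomial $f$ of degree at most $D$, with mean $0$ and variance $1$ under NULL, has $|\mathbb E_{\mathrm{PLANTED}}f|\le8\zeta$.*

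*Proof of part 1.* Fix $v$, and let $Q_v$ be the law of one planted sample. Let $P_v$ be the mixture of the same two Gaussians in which the weight $\epsilon$ is lowered to $\epsilon'=\epsilon^{1+p/2}$.

Under $P_v$, the variance along $v$ lies in $[2/3,\,1-0.9\gamma]$, and the covariance is the identity on $v^\perp$. Since $1+\gamma/\epsilon\le1/\epsilon$, we have $\mathbb E(1+\theta_+)^{p/2}\le2$. Given $\theta$, the variance in direction $u$ satisfies the SoS inequalities
$$0\preceq\|u\|^2+\theta\langle u,v\rangle^2\preceq(1+\theta_+)\|u\|^2.$$
Taking powers and averaging shows that $P_v$ is $(L,p)$-nice.

Answer PLANTED if the least eigenvalue of the symmetrized estimate is below $1-\gamma/2$. Let $E$ be the event that this test answers NULL. The estimator's guarantee gives $\mathbb P_{\mathrm{NULL}}(E)\ge1-2^{-k}$ and $P_v^{\otimes n}(E)\le2^{-k}$.

By data processing and $\log(1/\epsilon)\le2\log n$,
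$$\mathrm{KL}(Q_v^{\otimes n}\,\|\,P_v^{\otimes n})\le n\epsilon\log(\epsilon/\epsilon')\le k/40.$$
Applying data processing to the indicator of $E$ gives
$$Q_v^{\otimes n}(E)\le\frac{k/40+\log2}{k\log2}<\frac1{10}.\qquad∎$$

*Proof of part 2.* Let $m_j=\mathbb E\theta^j$ under PLANTED. Then $m_0=1$, $m_1=0$, and $|m_j|\le2\epsilon(\gamma/\epsilon)^j$ for $j\ge2$.

Under $\mathcal N(0,1+\theta)$, the monic Hermite polynomial of degree $2j$ has mean $(2j-1)!!\,\theta^j$, and odd Hermite polynomials have mean zero. Under NULL, the orthonormal Hermite polynomials of $\langle y,v\rangle$ and $\langle y,v'\rangle$ have inner product $\langle v,v'\rangle^j$ if both have degree $j$, and zero if their degrees differ.

Define nonnegative coefficients $c_j$ by
$$\Phi(x)=\sum_{j\ge0}\binom{2j}{j}4^{-j}m_j^2x^j,\qquad\Phi(x)^n=\sum_{j\ge0}c_jx^j.$$
Note that $c_1=0$. Projecting onto Hermite polynomials of total degree between $1$ and $D$ gives
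$$\sup_f(\mathbb E_{\mathrm{PLANTED}}f)^2=\sum_{2\le j\le D/2}c_j\,\mathbb E\langle v,v'\rangle^{2j}\le\sum_{2\le j\le D/2}c_j(j/d)^j,$$
where $v'$ is an independent copy of $v$.

For each $j$ in this range, take $x=j/(2\zeta d)$. The bound on $D$ and the assumption $\gamma^2\ge d/n$ give $\gamma^2x/\epsilon^2\le1/2$. Therefore
$$n(\Phi(x)-1)\le8n\gamma^4x^2/\epsilon^2\le j.$$
It follows that $c_j\le x^{-j}\Phi(x)^n\le(e/x)^j$. The sum is then at most $\sum_{j\ge2}(2e\zeta)^j\le64\zeta^2$. ∎
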